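# Minimax estimation of divergence measures from paired samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent pairs $(X_i,Y_i)$, with arbitrary dependence inside a pair, and estimate the square root of a smooth divergence between the two marginal densities. The densities live on the unit cube, are bounded away from zero, and have known Hölder smoothness $s>d/4$. Suppose that $|X-Y|$ is stochastically dominated by a law $\nu$. We define an explicit functional $\rho_n(\nu)$ and prove that it is the minimax risk, up to constants, whenever $\rho_n(\nu)\ge b_n=n^{-4s/(4s+3d)}$. In that range it is also the optimal separation rate for testing equality of the margins and the optimal length of confidence intervals. One estimator attains these rates without knowing $\nu$. It satisfies an oracle inequality for every coupling, with a remainder $b_n$ that no estimator can improve in order. It is also asymptotically normal at every fixed law with distinct margins.

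## 1. Introduction

Let $f$ and $g$ be probability densities on $\Omega=[0,1)^d$. The usual measures of their discrepancy include the $L_2$ and Kullback–Leibler divergences

$$D_{L_2}=\int(f-g)^2,\qquad D_{KL}=\int f\log(f/g),$$

and, for $\alpha>0$, $\alpha\neq1$, the Tsallis and Rényi divergences

$$D_{T,\alpha}=\frac{\int f^\alpha g^{1-\alpha}-1}{\alpha-1},\qquad D_{R,\alpha}=\frac{\log\int f^\alpha g^{1-\alpha}}{\alpha-1}.$$

The first three have the form $J(f,g)=\int\phi(f,g)$, and the fourth is a function of the third. Ba, Lo and Ba [1] study wavelet estimators of $J$ for densities bounded above and away from zero. We keep that boundedness assumption.

### 1.1. Divergence measures as test statistics

A main reason to estimate $J$ is to decide whether $f=g$. At that point $J$ vanishes to second order, and so the variance in the first-order central limit theorem is zero. We therefore measure errors on the scale of

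$$\Delta=\sqrt{J(f,g)},$$

which is the scale of the $L_2$ and Hellinger distances. An estimator of $\Delta$ with a uniform error bound gives both tests and confidence intervals. With two independent samples and $s$-Hölder densities, the smallest uniformly detectable value of $\Delta$ has order [8, 9]

$$r_n=n^{-2s/(4s+d)}.$$

### 1.2. Divergence measures as a comparison tool for paired data

Often $X_i$ and $Y_i$ are two measurements of one unit, or two runs of a simulator with one random seed. Ba, Lo and Ba single out this paired design as important and unstudied, and leave it open.

Pairing is used to gain precision. For a difference of means, the gain is described by the variance of $X-Y$. We ask what takes the place of this variance when whole densities are compared, and whether the gain can be obtained without knowing the dependence. The answer involves the entire law of $|X-Y|$.

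### 1.3. Related work

The theory of smooth integral functionals, including the threshold $s=d/4$ and the second-order correction used below, goes back to Bickel and Ritov [2], Birgé and Massart [3] and Laurent [4]. For divergences between independent samples, Krishnamurthy et al. [5] give minimax bounds, Moon and Hero [6] asymptotic normality, and Berrett and Samworth [7] efficiency. Estimation of a norm, as opposed to its square, is studied in [10].

Tests of equal margins from paired data begin with McNemar [11]. Recent nonparametric tests [12, 13] are analysed through limit laws and asymptotic power. Hang et al. [14] obtain the rate $n^{-1/2}$ in a fixed kernel distance when the pairing is hidden. These works do not determine how the minimax rate for a divergence depends on the closeness of the pairs.

The closest results in method are the local testing rates of Balakrishnan and Wasserman [15] and Chhor and Carpentier [16]. They use cells of varying size, determined by a known null density. Our cells are determined by an unknown coupling and must be learned. We also use Ingster's random-sign mixtures [8], Alpert's multiwavelets [19], and dyadic partition selection as in [20]. The masking of light cells by heavy cells in Theorem 3 comes from discrete closeness testing [17, 18].

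Under Assumptions 1 and 2 below, and with

$$b_n=n^{-4s/(4s+3d)}=o(r_n),$$

we establish the following.

a) For every law $\nu$ with $\rho_n(\nu)\ge b_n$, the minimax risk over couplings whose within-pair distance is dominated by $\nu$ has order $\rho_n(\nu)$, with no logarithmic gap (Theorem 1).

b) One estimator attains all these rates. It has an observable error bound, and it is asymptotically normal at fixed alternatives (Theorem 2).

c) The remainder $b_n$ in its oracle inequality cannot be improved (Theorem 3).

d) Moment conditions on $|X-Y|$ give closed-form rates, valid above $b_n$. Under a second-moment condition the rate changes form at $s=2+d/2$ (Corollary 1).

We do not determine the minimax risk for general $\nu$ below $b_n$, and we do not adapt to $s$.

Section 2 states the results, Section 3 treats tests and confidence intervals, and Section 4 contains the proofs.

## 2. Results

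### 2.1. General conditions

We write $|x|$ for the maximum norm of a point, $|Q|$ for the volume of a set, and $\|\cdot\|$ for the $L_2(\Omega)$ norm. The norm $\|v\|_{C^s}$ is the largest supremum norm of the derivatives of order less than $s$, plus the $(s-\lceil s\rceil+1)$-Hölder seminorm of those of order $\lceil s\rceil-1$.

**Assumption 1.** Fix $s>d/4$, $M>1$ and $0<\kappa_1<1<\kappa_2$. Let $\mathcal F$ be the set of densities with $\kappa_1\le f\le\kappa_2$ and $\|f\|_{C^s}\le M$. The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. with a law $\pi$ whose marginal densities $f,g$ belong to $\mathcal F$.

Let $\mathcal P$ be the set of these laws. No joint density and no exchangeability are required.

**Assumption 2.** The function $\phi$ is $C^\infty$ on $(0,\infty)^2$, $\phi(y,y)=0$, $\partial_1\phi(y,y)$ does not depend on $y$, and $\partial_1^2\phi>0$.

Taylor's formula and $\int(f-g)=0$ give

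$$\Delta=\|(f-g)\,a(f,g)\|,\qquad a(x,y)^2=\int_0^1(1-t)\,\partial_1^2\phi(y+t(x-y),y)\,dt, \tag{2.1}$$

where $a$ is smooth and positive. In particular $\Delta\asymp\|f-g\|$.

The constants $c,C,n_0$ depend only on $s,d,M,\kappa_1,\kappa_2,\phi$, and we always take $n\ge n_0$.

For a probability law $\nu$ on $[0,1]$, which may depend on $n$, put

$$\mathcal P(\nu)=\{\pi\in\mathcal P:\ \pi(|X-Y|>t)\le\nu((t,1])\text{ for all }t\ge0\},$$

$$\mathcal R_n(\nu)=\inf_{T}\sup_{\pi\in\mathcal P(\nu)}\mathbb E_\pi|T-\Delta(\pi)|,$$

where the infimum is over all estimators. Let $\zeta_h(r)=\min(1,r/h)$. For $0<\varepsilon\le1$, define

$$\Psi_\varepsilon(r)=\max\Big\{h^{s-d/2}\zeta_h(r)^2:\ \varepsilon^{1/s}\le h\le\varepsilon^{2/(2s+d)},\ \ \zeta_h(r)^2\ge n\varepsilon h^{s+d/2}\Big\}, \tag{2.2}$$

$$\rho_n(\nu)=\sup\Big\{\varepsilon\in(0,1]:\ \int\Psi_\varepsilon\,d\nu\ge n\varepsilon^3\Big\}. \tag{2.3}$$

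An empty maximum or supremum is zero. We call $h$ *admissible* if it meets the constraints in (2.2). The function $\Psi_\varepsilon$ is nondecreasing. No $h$ is admissible when $\varepsilon>r_n$, so $\rho_n(\nu)\le r_n$.

Informally, $\Psi_\varepsilon(r)/(n\varepsilon)$ is the squared discrepancy that a unit mass of pairs at distance $r$ can conceal, when these pairs are placed in cubes of the least favourable side $h$. The rate is the level at which the total concealed reaches $\varepsilon^2$.

### 2.2. Wavelet setting

Let $p_1,\dots,p_L$ be an orthonormal basis of the polynomials of degree less than $s$ on $\Omega$. These are multiwavelet scaling functions of Alpert's type. Fix a nonzero smooth function $0\le\chi\le1$ supported in $[1/4,3/4]^d$. Inverting the matrix $(\int\chi p_lp_{l'})$ gives functions $\psi_l$, each equal to $\chi$ times a polynomial, with $\int\psi_lp_{l'}=\mathbf 1\{l=l'\}$.

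For a dyadic cube $Q$ of side $h_Q$, let $p_{Q,l}$ and $\psi_{Q,l}$ be the rescalings to $Q$ that preserve $L_2$ norms, extended by zero. A *partition* $\mathcal T$ is a finite partition of $\Omega$ into dyadic cubes. We write $\Pi_{\mathcal T}$ for the orthogonal projection onto the span of the $p_{Q,l}$, $Q\in\mathcal T$.

The coupling enters through the local noise levels

$$W_Q(x,y)=\zeta_{h_Q}(|x-y|)^2\{\mathbf 1_Q(x)+\mathbf 1_Q(y)\},\qquad \omega_Q=\frac{\mathbb E\,W_Q(X,Y)}{|Q|}\le2\kappa_2.$$

Set $\beta_Q=h_Q^{s+d/2}$ and

$$B(\mathcal T)=\sum_{Q\in\mathcal T}\beta_Q^2,\qquad V(\mathcal T)=\frac1n\Big(\sum_{Q\in\mathcal T}\omega_Q^2\Big)^{1/2},\qquad \Gamma=B+V,\qquad \gamma_n(\pi)^2=\inf_{\mathcal T}\Gamma(\mathcal T).$$

Let $h_0$ and $h_*$ be the largest dyadic numbers not exceeding $r_n^{1/s}$ and $b_n^{1/s}$, respectively. The uniform partition of side $h_0$ shows that $\gamma_n(\pi)\le Cr_n$. Denote its projection by $\Pi_0$.

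Write $F=(f,g)$. The *linear estimator* $\widetilde F$ from a subsample is $\Pi_0F$ with empirical coefficients in place of the true ones. We also need a *pilot* $\widehat F\in\mathcal F^2$, computed from $m$ pairs, with

$$\mathbb E\|\widehat F-F\|_\infty^4\le C(\log m/m)^{4s/(2s+d)}. \tag{2.4}$$

To obtain it, take the empirical projection of each margin at side $h\asymp(\log m/m)^{1/(2s+d)}$. Its bias is $O(h^s)$. By Bernstein's inequality and a union bound over the coefficients, its uniform stochastic error has $L_4$ norm $O((\log m/(mh^d))^{1/2})$. Then replace it by a nearest point of a finite $1/m$-net of $\mathcal F$ in supremum norm.

**Definition 1.** Form six disjoint blocks of $N=\lfloor n/6\rfloor$ pairs.

(i) On block 1, let $\widehat\omega_Q$ be the mean of $W_Q/|Q|$. Let $\widehat\Gamma$ be $\Gamma$ with $\widehat\omega_Q$ in place of $\omega_Q$. Choose $\widehat{\mathcal T}$ to minimize $\widehat\Gamma$ among partitions with all sides at least $h_*$, and put $\widehat\gamma^2=\widehat\Gamma(\widehat{\mathcal T})$.

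(ii) Compute $\widehat F$ on block 2 and $\widetilde F$ on block 3. With $\mathcal T=\widehat{\mathcal T}$, set

$$\widetilde a=a(\widehat F)+\nabla a(\widehat F)\cdot(\widetilde F-\widehat F),$$

$$\widetilde u=\sum_{Q\in\mathcal T,\,l}p_{Q,l}\,\frac1N\sum_{i\in\text{block }4}\{\psi_{Q,l}(X_i)-\psi_{Q,l}(Y_i)\},\qquad Z=\Pi_{\mathcal T}(\widetilde u\,\widetilde a).$$

Construct $Z'$ likewise from blocks 5 and 6, with the same pilot and partition. Put $\check\Delta=(\langle Z,Z'\rangle_+)^{1/2}$.

(iii) Split the whole sample afresh. Compute a pilot $\widehat F_1$ from the first $m=\lfloor n/\log n\rfloor$ pairs, and linear estimators $\widetilde F_1,\widetilde F_2$ from the two halves of the rest. Put

$$\begin{aligned}\widetilde J={}&J(\widehat F_1)+\frac1{n-m}\sum_{i>m}\{\partial_1\phi(\widehat F_1(X_i))+\partial_2\phi(\widehat F_1(Y_i))\}-\int\nabla\phi(\widehat F_1)\cdot\widehat F_1\\&+\frac12\int(\widetilde F_1-\widehat F_1)^\top\nabla^2\phi(\widehat F_1)(\widetilde F_2-\widehat F_1).\end{aligned}$$

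The estimator $\widehat\Delta_n$ is the point of $[\check\Delta-K\widehat\gamma,\check\Delta+K\widehat\gamma]$ nearest to $(\widetilde J_+)^{1/2}$. The constant $K$ is fixed in Subsection 4.2.

Steps (i) and (ii) give the minimax properties. Step (iii) adds the classical correction of [2, 4] and serves only for asymptotic normality.

### 2.3. Main results

**Theorem 1 (Minimax rate).** Under Assumptions 1 and 2, the following hold for every law $\nu$ on $[0,1]$.

(a) $\sup_{\pi\in\mathcal P(\nu)}\mathbb E_\pi|\widehat\Delta_n-\Delta|\le C\{\rho_n(\nu)+b_n\}$.

(b) If $\rho_n(\nu)\ge n^{-2s/(2s+d)}$, then $\mathcal R_n(\nu)\ge c\rho_n(\nu)$.

In particular,

$$\mathcal R_n(\nu)\asymp\rho_n(\nu)\qquad\text{whenever }\rho_n(\nu)\ge b_n,$$

and $\widehat\Delta_n$ attains this rate for all such $\nu$ simultaneously.

**Theorem 2 (Behaviour at each coupling).** Under Assumptions 1 and 2, the following hold for every $\pi\in\mathcal P$.

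(a) *Oracle inequality:*
$$\mathbb E(\widehat\Delta_n-\Delta)^2+\mathbb E\widehat\gamma^2\le C\{\gamma_n(\pi)^2+b_n^2\}.$$

(b) *Observable error bound:* $\mathbb E[(\widehat\Delta_n-\Delta)^2/\widehat\gamma^2]\le C_0$, for a constant $C_0$.

(c) *Asymptotic normality:* if $\pi$ is fixed and $f\ne g$, then
$$\sqrt n\,(\widehat\Delta_n^2-J(f,g))\rightsquigarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}\{\partial_1\phi(F(X))+\partial_2\phi(F(Y))\}.$$

**Theorem 3 (Sharpness of the remainder).** Under Assumptions 1 and 2, let $0<b_n'=o(b_n)$. Then

$$\inf_T\sup_{\pi\in\mathcal P}\frac{\mathbb E_\pi|T-\Delta|}{\gamma_n(\pi)+b_n'}\longrightarrow\infty.$$

If also $s\le2+d/2$, there are laws $\nu_n$ with $\mathcal R_n(\nu_n)/\{\rho_n(\nu_n)+b_n'\}\to\infty$.

Thus, for $s\le 2+d/2$, the remainder in Theorem 1(a) cannot be reduced even by an estimator that knows $\nu$.

### 2.4. Particular cases

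**Case 1: the classical divergences.** Assumption 2 holds for $D_{L_2}$, $D_{KL}$ and $D_{T,\alpha}$, and for the squared Hellinger, $\chi^2$ and Jensen–Shannon divergences. For the Rényi divergence,

$$\sqrt{D_{R,\alpha}}=G(\sqrt{D_{T,\alpha}}),\qquad G(t)^2=\frac{\log(1+(\alpha-1)t^2)}{\alpha-1}.$$

Since $\kappa_1\le\int f^\alpha g^{1-\alpha}\le\kappa_2$, the map $G$ is bi-Lipschitz on a compact interval containing all possible values of $\sqrt{D_{T,\alpha}}$. Truncating estimators to that interval transfers all the minimax rates.

**Case 2: a moment condition.** For $0\le p\le2$ and $0<\eta\le1$, consider the laws in $\mathcal P$ with $\mathbb E|X-Y|^p\le\eta$. For $p=0$ this means $\mathbb P(X\neq Y)\le\eta$.

**Corollary 1.** Under Assumptions 1 and 2, put

$$\rho_{n,p}=\min\Big\{r_n,\ (\eta/n)^{\frac{2s}{4s+2p+d}}\Big\}\qquad\text{if }s\le p+d/2,$$

$$\rho_{n,p}=\min\Big\{r_n,\ (\eta/n)^{\frac{2s+d}{4s+2p+4d}},\ \big(\eta^{s+d/2}n^{p-2s}\big)^{\frac1{4s+d-p}}\Big\}\qquad\text{if }s>p+d/2.$$

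If $\rho_{n,p}\ge b_n$, the minimax risk over this class has order $\rho_{n,p}$, and $\widehat\Delta_n$ attains it.

For example, take $d=1$, $s=2$ and $\mathbb E|X-Y|^2\le1/n$. The rate is $n^{-8/13}$, compared with $r_n=n^{-4/9}$. The change at $s=p+d/2$ reflects the least favourable couplings: beyond it, they concentrate the untied pairs in a small region.

**Case 3: a known bound on the distance.** Here no restriction on the size of the rate is needed.

**Corollary 2.** Under Assumptions 1 and 2, if $\nu$ is the point mass at $\delta\in(0,1]$, then

$$\mathcal R_n(\nu)\asymp\min\Big\{r_n,\ (\delta^2/n)^{\frac{2s}{4s+4+d}},\ \delta^{\frac s{s+1}}\Big\}.$$

## 3. Applications

Assumptions 1 and 2 remain in force. In this section $\alpha\in(0,1/2)$ is a level, and

$$I_n=\big[\widehat\Delta_n-(C_0/\alpha)^{1/2}\widehat\gamma,\ \widehat\Delta_n+(C_0/\alpha)^{1/2}\widehat\gamma\big].$$

We have not tried to optimize $C_0$.

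### 3.1. Statistical tests

Reject $H_0:f=g$ when $0\notin I_n$.

**Corollary 3.** This test has level $\alpha$ under every $\pi\in\mathcal P$ with equal margins. For every $\nu$, its power is at least $1-\alpha$ at each $\pi\in\mathcal P(\nu)$ with $\Delta\ge C_\alpha\{\rho_n(\nu)+b_n\}$. If $\rho_n(\nu)\ge b_n$, no test on $\mathcal P(\nu)$ has both level $\alpha$ and power $1-\alpha$ throughout $\{\Delta\ge c_\alpha\rho_n(\nu)\}$.

### 3.2. Confidence intervals

**Corollary 4.** For every $\pi\in\mathcal P$, including laws at or near $f=g$, we have $\mathbb P(\Delta\in I_n)\ge1-\alpha$. On $\mathcal P(\nu)$ the expected length of $I_n$ is at most $C_\alpha\{\rho_n(\nu)+b_n\}$. If $\rho_n(\nu)\ge b_n$, every interval with coverage $1-\alpha$ on $\mathcal P(\nu)$ has expected length at least $c_\alpha\rho_n(\nu)$ at some law in that class.

So, above $b_n$, validity under all couplings costs only a constant factor in worst-case length.

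## 4. Proofs

Subsections 4.1 and 4.2 prove Theorem 2, from which Subsection 4.3 derives the upper bound in Theorem 1. Subsections 4.4 and 4.5 prove the lower bounds, and Subsection 4.6 the corollaries.

### 4.1. A fixed partition

Put $u=f-g$ and $T_{\mathcal T}u=\sum_{Q\in\mathcal T,l}\langle u,\psi_{Q,l}\rangle p_{Q,l}$. On each cube, $T_{\mathcal T}$ and $\Pi_{\mathcal T}$ reproduce polynomials of degree less than $s$ and are uniformly bounded in supremum norm. Hence, for any $w\in C^s$,

$$|w-T_{\mathcal T}w|+|w-\Pi_{\mathcal T}w|\le C\|w\|_{C^s}h_Q^s\quad\text{on }Q. \tag{4.1}$$

The corresponding $L_2$ errors are at most $C\|w\|_{C^s}B^{1/2}$.

Since $f,g\le\kappa_2$, a linear estimator based on at least $N$ pairs satisfies, for $\xi\in L_2(\Omega;\mathbb R^2)$,

$$\operatorname{Var}\langle\widetilde F,\xi\rangle\le\frac{C\|\xi\|^2}n,\qquad\sup_x\mathbb E|\widetilde F(x)-\Pi_0F(x)|^2\le\frac C{nh_0^d}=o(1). \tag{4.2}$$

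These bounds hold under any coupling, because the variance of a sum of two terms is at most twice the sum of their variances.

**Lemma 1.** Carry out step (ii) with any fixed partition, conditionally on the pilot. Write $e=\|\widehat F-F\|_\infty$, $v=\mathbb E\widetilde u=T_{\mathcal T}u$ and $z=\mathbb EZ$. Then:

(i) $v^2\le C\omega_Q$ on $Q$, and $r_n^2\|v\|^2\le C\Gamma$;

(ii) $(\|z\|-\Delta)^2\le C_1\Gamma\,(1+e^4/r_n^2)$;

(iii) $\mathbb E(\check\Delta-\|z\|)^2\le C\min\{V,\ n^{-1}+V^2/\|z\|^2\}$.

*Proof.* (i) The function $\psi_{Q,l}$ vanishes outside $Q$, is bounded by $C|Q|^{-1/2}$, and has Lipschitz constant at most $C|Q|^{-1/2}/h_Q$ on $\mathbb R^d$. Therefore

$$|\psi_{Q,l}(x)-\psi_{Q,l}(y)|^2\le CW_Q(x,y)/|Q|. \tag{4.3}$$

The event that $X$ or $Y$ lies in $Q$ has probability at most $2\kappa_2|Q|$. By Cauchy–Schwarz, $\langle u,\psi_{Q,l}\rangle^2\le C|Q|\omega_Q$, which gives $v^2\le C\omega_Q$ on $Q$.

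In the sum $r_n^2\sum|Q|\omega_Q$, the cubes with $h_Q\ge h_0$ contribute at most $CB$. By Cauchy–Schwarz, the others contribute at most $r_n^2h_0^{d/2}nV\le V$.

(ii) Put $\bar a=\mathbb E\widetilde a$. Taylor's formula and (4.1) give $\|\bar a-a(F)\|_\infty\le C(e^2+r_n)$. By independence, $z=\Pi_{\mathcal T}(v\bar a)$. The function $w=u\,a(F)$ has bounded $C^s$ norm and $\|w\|=\Delta$. Thus

$$\|z-w\|\le\|v(\bar a-a(F))\|+\|(v-u)a(F)\|+\|\Pi_{\mathcal T}w-w\|\le C(e^2+r_n)\|v\|+CB^{1/2}.$$

Now apply (i).

(iii) For $\xi\in L_2$, the variable $\langle\widetilde u,\xi\rangle$ is an average of $N$ copies of
$$\sum_{Q,l}\langle\xi,p_{Q,l}\rangle\{\psi_{Q,l}(X)-\psi_{Q,l}(Y)\}.$$
At most $2L$ terms are nonzero, so (4.3) gives

$$\operatorname{Var}\langle\widetilde u,\xi\rangle\le\frac Cn\sum_Q\omega_Q\int_Q\xi^2 .$$

By (4.2), $\sup_x\mathbb E\widetilde a(x)^2\le C$ and $\operatorname{Var}\langle\widetilde a,\xi\rangle\le C\|\xi\|^2/n$. For $\xi$ in the range of $\Pi_{\mathcal T}$, conditioning on $\widetilde a$ and using (i) yields

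$$\operatorname{Var}\langle Z,\xi\rangle=\mathbb E\operatorname{Var}(\langle\widetilde u,\widetilde a\xi\rangle\mid\widetilde a)+\operatorname{Var}\langle\widetilde a,v\xi\rangle\le\frac Cn\sum_Q\omega_Q\int_Q\xi^2 .$$

Thus estimating the weight $a(F)$ does not increase the order of the noise, however close the pairs are.

The covariance matrix $\Sigma$ of $Z$ is therefore dominated by the diagonal matrix with entries $C\omega_Q/n$, each repeated $L$ times. So $\operatorname{tr}\Sigma^2\le CV^2$ and $\|\Sigma\|_{\rm op}\le C\min(V,1/n)$. For $S=\langle Z,Z'\rangle$,

$$\mathbb ES=\|z\|^2,\qquad\operatorname{Var}S=2\langle z,\Sigma z\rangle+\operatorname{tr}\Sigma^2\le C\{\min(V,1/n)\|z\|^2+V^2\}.$$

Moreover,

$$(\check\Delta-\|z\|)^2\le\min\Big\{\big|S-\|z\|^2\big|,\ (S-\|z\|^2)^2/\|z\|^2\Big\}.$$

The bound $CV$ follows from the first entry when $\|z\|^2\le V$, and from the second otherwise. The other bound follows from the second entry. ∎

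By (2.4), $\mathbb Ee^4=o(r_n^2)$. Averaging over the pilot, we obtain for every fixed partition

$$\mathbb E(\check\Delta-\Delta)^2\le C\Gamma(\mathcal T). \tag{4.4}$$

### 4.2. Proof of Theorem 2

**Lemma 2.** There is a function $\Xi\ge0$ of block 1 such that $\mathbb E\Xi\le Cb_n^2$ and $\Gamma(\widehat{\mathcal T})\le2\widehat\gamma^2+\Xi$. Furthermore, $\widehat\gamma\ge cb_n$ and $\mathbb E\widehat\gamma^2\le\gamma_n(\pi)^2+Cb_n^2$.

*Proof.* Summing over all dyadic cubes of side at least $h_*$ gives

$$\frac1n\Big(\sum_{h_Q\ge h_*}(N|Q|)^{-2}\Big)^{1/2}\le Cn^{-2}h_*^{-3d/2}\le Cb_n^2. \tag{4.5}$$

The variable $S_Q=N|Q|\widehat\omega_Q$ is a sum of independent variables in $[0,2]$, with mean $\mu=N|Q|\omega_Q$. Chernoff's bound gives $\mathbb E(\mu-2S_Q)_+^2\le\mu^2\exp(-\mu/16)\le C$. Define

$$\Xi=\frac1n\Big(\sum_{h_Q\ge h_*}(\omega_Q-2\widehat\omega_Q)_+^2\Big)^{1/2}.$$

Then $\mathbb E\Xi\le Cb_n^2$ by (4.5). The triangle inequality gives $\Gamma\le2\widehat\Gamma+\Xi$ for all partitions allowed in step (i). Also $\widehat\gamma^2\ge B(\widehat{\mathcal T})\ge h_*^{2s}\ge cb_n^2$.

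Now take any partition, and merge its cubes of side less than $h_*$ into their ancestors of side $h_*$. If $Q$ is formed from cubes $Q'$, then $W_Q\le\sum W_{Q'}$, so $\omega_Q\le\max\omega_{Q'}$. Hence $V$ does not increase, and $B$ increases by at most $b_n^2$.

Finally, $\mathbb E\widehat\omega_Q^2\le\omega_Q^2+2\omega_Q/(N|Q|)\le(\omega_Q+(N|Q|)^{-1})^2$. By Jensen's inequality and (4.5), the merged partition satisfies $\mathbb E\widehat\Gamma\le\Gamma+Cb_n^2$. Taking the infimum proves the last claim. ∎

**Parts (a) and (b).** We have $|\widehat\Delta_n-\check\Delta|\le K\widehat\gamma$. By (4.4) and Lemma 2,

$$\mathbb E[(\widehat\Delta_n-\Delta)^2\mid\text{block 1}]\le C(\widehat\gamma^2+\Xi).$$

Taking expectations proves (a). Dividing first by $\widehat\gamma^2\ge cb_n^2$ proves (b).

**Part (c).** We first treat $\widetilde J$, conditionally on $\widehat F_1$. Put $E=F-\widehat F_1$ and $H=\nabla^2\phi(\widehat F_1)$. Then

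$$J(F)=J(\widehat F_1)+\int\nabla\phi(\widehat F_1)\cdot E+\tfrac12\langle E,HE\rangle+O(\|E\|_\infty^3).$$

The remainder is $o_P(n^{-1/2})$ by (2.4), because $3s/(2s+d)>1/2$.

The quadratic term of $\widetilde J$ has conditional mean $\frac12\langle E-R,H(E-R)\rangle$, where $R=F-\Pi_0F$. The function $HE$ has bounded $C^s$ norm, and $R$ is orthogonal to the range of $\Pi_0$. So (4.1) gives

$$|\langle R,HE\rangle|+|\langle R,HR\rangle|\le Cr_n^2=o(n^{-1/2}).$$

By (4.2), the conditional variance of this term is at most $Cn^{-1}\{\|E-R\|^2+(nh_0^d)^{-1}\}=o_P(1/n)$.

In the centred linear term, replacing $\widehat F_1$ by $F$ makes an error of conditional variance at most $C\|E\|_\infty^2/n$. The ordinary central limit theorem now gives $\sqrt n(\widetilde J-J)\rightsquigarrow\mathcal N(0,\sigma^2)$.

It remains to show that $\widehat\Delta_n^2=\widetilde J$ with probability tending to one. Lemma 1(i) and (4.1) give $r_n^2\Delta^2\le C\Gamma(\mathcal T)$ for every partition. Here $\Delta>0$ is fixed and $\Xi=o_P(r_n^2)$. Hence, with probability tending to one,

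$$cr_n^2\Delta^2\le\Gamma(\widehat{\mathcal T})\le3\widehat\gamma^2\qquad\text{and}\qquad e^2\le r_n.$$

On this event, Lemma 1(ii) gives $|\|z\|-\Delta|\le(6C_1)^{1/2}\widehat\gamma$.

Since $\widehat\gamma=O_P(r_n)$, we have $\|z\|\to\Delta$ in probability and $V(\widehat{\mathcal T})=O_P(r_n^2)$. Lemma 1(iii) then gives $\check\Delta-\|z\|=O_P(n^{-1/2})$. Also $(\widetilde J_+)^{1/2}-\Delta=O_P(n^{-1/2})$. Both errors are $o_P(\widehat\gamma)$, because $n^{-1/2}=o(r_n)$. The choice $K=(6C_1)^{1/2}+1$ completes the proof. ∎

### 4.3. Proof of Theorem 1(a)

Let $\pi\in\mathcal P(\nu)$ and $\varepsilon=2\max\{\rho_n(\nu),b_n\}\le2r_n$. By Theorem 2(a), it suffices to find a partition with $\Gamma\le C\varepsilon^2$. By (2.3) and the monotonicity of $\Psi_\varepsilon$,

$$\mathbb E\Psi_\varepsilon(|X-Y|)\le n\varepsilon^3 .$$

For $n\ge n_0$, the interval $[\varepsilon^{1/s},\varepsilon^{2/(2s+d)}]$ contains dyadic numbers. Let $h^-$ be the smallest and $h^+$ the largest. Call $Q$ *noisy* if $\omega_Q\ge4\kappa_2n\varepsilon\beta_Q$. Start from the uniform partition of side $h^+$, and repeatedly split every cube that is not noisy and has side greater than $h^-$. Let $\mathcal T$ be the result.

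Let $Q\in\mathcal T$ be noisy. Pairs with $\zeta_{h_Q}(|X-Y|)^2<n\varepsilon\beta_Q$ contribute at most $2\kappa_2n\varepsilon\beta_Q\le\omega_Q/2$ to $\omega_Q$. For all other pairs, $h_Q$ is admissible. Since $\beta_Q=h_Q^{s-d/2}|Q|$,

$$\beta_Q\omega_Q\le2\,\mathbb E\big[\Psi_\varepsilon(|X-Y|)\{\mathbf 1_Q(X)+\mathbf 1_Q(Y)\}\big].$$

Summing over the noisy cubes gives

$$\sum_{\rm noisy}\beta_Q\omega_Q\le4n\varepsilon^3,\qquad\text{and hence}\qquad\sum_{\rm noisy}\beta_Q^2\le\varepsilon^2. \tag{4.6}$$

The other cubes have side $h^-\le2\varepsilon^{1/s}$. Therefore $B\le(1+4^s)\varepsilon^2$.

A cube of $\mathcal T$ with side less than $h^+$ has a parent $Q^*$ that is not noisy, and $\omega_Q\le2^{d+2}\omega_{Q^*}$. So $\omega_Q\le Cn\varepsilon\beta_Q$ for all $Q\in\mathcal T$ except the noisy cubes of side $h^+$. These exceptions have $\beta_Q\ge c\varepsilon$, so by (4.6) their $\omega_Q$ sum to at most $Cn\varepsilon^2$. Consequently

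$$\sum_{Q\in\mathcal T}\omega_Q^2\le Cn^2\varepsilon^2B+Cn^2\varepsilon^4\le Cn^2\varepsilon^4,$$

which gives $V\le C\varepsilon^2$. ∎

### 4.4. Proof of Theorem 1(b)

We first construct couplings with prescribed bounds on the distance and with smooth margins.

**Lemma 3.** There is $c_1>0$ with the following property. Let $\mathcal Q$ be a finite family of disjoint dyadic cubes. For $Q\in\mathcal Q$, let $\mu_Q$ be a law on $[0,1]$ with $w_Q=\int\zeta_{h_Q}^2d\mu_Q>0$. Suppose that $0<\lambda\le c_1$ and

$$\lambda h_Q^s\zeta_{h_Q}(r)\le w_Q\quad\text{for }\mu_Q\text{-almost every }r. \tag{4.7}$$

Then there are laws $\pi_0$ and $\pi_\sigma$, $\sigma\in\{-1,1\}^{\mathcal Q}$, in $\mathcal P$ such that:

(i) under each of them, $\mathbb P(|X-Y|>t)\le\sum_Q|Q|\,\mu_Q((t,1])$ for $t\ge0$;

(ii) $\Delta(\pi_0)=0$ and $\Delta(\pi_\sigma)^2\ge c\lambda^2\sum_Q\beta_Q^2$;

(iii) the uniform mixture $\overline P$ of the $\pi_\sigma^{\otimes n}$ satisfies
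$$1+\chi^2(\overline P,\pi_0^{\otimes n})\le\exp\Big(\tfrac12n^2\lambda^4\sum_Q\beta_Q^4/w_Q^2\Big).$$

*Proof.* Draw $X$ uniformly on $\Omega$. Outside the cubes, set $Y=X$. If $X\in Q$, draw independently $r\sim\mu_Q$ and a fair sign $\xi$, and put $\ell=h_Q\zeta_{h_Q}(r)/4\le r$. With $\mathbf e_1$ the first coordinate vector, set $Y=X+\xi\ell\mathbf e_1$ if this point lies in $Q$, and $Y=X$ otherwise. The resulting law $\pi_0$ is exchangeable, so both margins are uniform.

Let $\chi_Q$ be $\chi$ rescaled to $Q$, with the same supremum. Put $\theta_Q=\lambda h_Q^s/w_Q$ and

$$G_Q=\mathbf 1_Q(X)\,\theta_Q\,\zeta_{h_Q}(r)\,\xi\,\chi_Q(X+\xi\ell\mathbf e_1/2).$$

By (4.7), $|G_Q|\le1$. If the midpoint $X+\xi\ell\mathbf e_1/2$ lies in the support of $\chi_Q$, then both endpoints lie in $Q$. It follows that $G_Q$ has mean zero given $r$ and $\{X\in Q\}$.

Define $\pi_\sigma$ by multiplying the law of $(X,r,\xi)$ by $1+\sum_Q\sigma_QG_Q$. The joint law of $r$ and the cube containing $X$ is unchanged, which proves (i).

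The margins of $\pi_\sigma$ are $1\pm\frac12\sum_Q\sigma_Qu_Q$, where

$$u_Q(x)=\theta_Q\int\zeta_{h_Q}(r)\{\chi_Q(x+\ell\mathbf e_1/2)-\chi_Q(x-\ell\mathbf e_1/2)\}\,\mu_Q(dr).$$

The function $u_Q$ is supported in $Q$, at distance at least $h_Q/8$ from its boundary. Its derivatives of order $j\le\lceil s\rceil$ are bounded by $C\theta_Qw_Qh_Q^{-j}=C\lambda h_Q^{s-j}$. Hence $\|\sum\sigma_Qu_Q\|_{C^s}\le C\lambda$, and the margins lie in $\mathcal F$ if $c_1$ is small.

If $x^Q$ is the centre of $Q$, then

$$\int(x_1-x_1^Q)\,u_Q(x)\,dx=-\tfrac14\theta_Qw_Qh_Q|Q|\int\chi.$$

By Cauchy–Schwarz, $\|u_Q\|\ge c\lambda\beta_Q$. With (2.1), this proves (ii).

The $G_Q$ have disjoint supports, and $\tau_Q=\mathbb E_0G_Q^2\le|Q|\theta_Q^2w_Q=\lambda^2\beta_Q^2/w_Q$. Revealing $(r,\xi)$ can only increase the $\chi^2$ divergence. So, with independent uniform $\sigma,\sigma'$,

$$1+\chi^2\le\mathbb E\Big(1+\sum_Q\sigma_Q\sigma'_Q\tau_Q\Big)^n\le\prod_Q\cosh(n\tau_Q)\le\exp\Big(\tfrac12n^2\sum_Q\tau_Q^2\Big).\qquad∎$$

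We now distribute the mass of $\nu$ among cubes of different sizes. Choose $\varepsilon\ge\rho_n(\nu)/2$ with $\int\Psi_\varepsilon d\nu\ge n\varepsilon^3$. Put $t_h=n\varepsilon h^{s+d/2}$, and fix $q>0$ with $q^d=4^{-s-1}$.

Suppose $\Psi_\varepsilon(r)>0$. Multiply a maximizer in (2.2) by $q$ and round down to a dyadic number. This gives an $h$ with

$$\tfrac q2\varepsilon^{1/s}\le h\le q\varepsilon^{2/(2s+d)},\qquad\zeta_h(r)^2\ge t_h,\qquad h^{s-d/2}\zeta_h(r)^2\ge(q/2)^s\Psi_\varepsilon(r). \tag{4.8}$$

Let $A_h$ be the set of such $r$ for which $h$ is the largest dyadic number satisfying (4.8). These are disjoint Borel sets. Put $x_h=(t_hh^d)^{-1}\int_{A_h}\zeta_h^2\,d\nu$. Then

$$\sum_hx_hh^{2s+d}=\frac1{n\varepsilon}\sum_h\int_{A_h}h^{s-d/2}\zeta_h^2\,d\nu\ge(q/2)^s\varepsilon^2.$$

Choose $\vartheta\in(0,1]$ with $\sum_h\vartheta x_hh^{2s+d}=(q/2)^{2s}\varepsilon^2$, and let $N_h=\lfloor\vartheta x_h\rfloor$. Rounding loses at most $\sum_hh^{2s+d}\le2q^{2s+d}\varepsilon^2$. By the choice of $q$,

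$$\tfrac12(q/2)^{2s}\varepsilon^2\le\sum_hN_hh^{2s+d}\le(q/2)^{2s}\varepsilon^2. \tag{4.9}$$

Since $h^{2s}\ge(q/2)^{2s}\varepsilon^2$, we have $\sum N_hh^d\le1$. Placing the largest cubes first, we can therefore choose a disjoint family $\mathcal Q$ with $N_h$ dyadic cubes of each side $h$.

For a cube $Q\in\mathcal Q$ of side $h$, the measure $\nu|_{A_h}/(x_hh^d)$ has mass at most one, because $\zeta_h^2\ge t_h$ on $A_h$. Complete it to a law $\mu_Q$ by an atom at zero. Then

$$w_Q=t_h=n\varepsilon\beta_Q,\qquad\sum_Q|Q|\mu_Q\le\nu\ \text{ on }(0,1].$$

The hypothesis of part (b) gives $w_Q/h^s=n\varepsilon h^{d/2}\ge cn\varepsilon^{1+d/(2s)}\ge c$. So (4.7) holds for all $\lambda$ below a constant. Also, by (4.9), $n^2\sum\beta_Q^4/w_Q^2=\varepsilon^{-2}\sum\beta_Q^2\le1$.

For every sufficiently small $\lambda$, Lemma 3 thus gives laws in $\mathcal P(\nu)$ with

$$\Delta(\pi_0)=0,\qquad\Delta(\pi_\sigma)\ge D:=c\lambda\rho_n(\nu),\qquad\mathrm{TV}(\overline P,\pi_0^{\otimes n})\le\lambda^2. \tag{4.10}$$

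For any estimator $T$, the two error probabilities of the test $\mathbf 1\{T\ge D/2\}$ sum to at least $1-\lambda^2$. Hence the maximal risk of $T$ is at least $D(1-\lambda^2)/4$. ∎

### 4.5. Proof of Theorem 3

Choose dyadic $h=h_n$ with $h^s/b_n\to0$ so slowly that

$$b_n'=o(h^s)\qquad\text{and}\qquad q:=n^4h^{4s+3d}\ge1/\log n.$$

Then $q\to0$. Put $k=h^{-d}$ and $p=k/n$. Since $s>d/4$, we have $p\to0$. Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1/2$. Let $\psi_Q$ be its rescaling to $Q$, with the same supremum.

**The priors.** Declare each of the $k$ cubes of side $h$ *heavy* with probability $q$ and *light* otherwise, independently. To draw a pair, choose a cube $Q$ uniformly. With probability $p$ if $Q$ is heavy, and $qp$ if it is light, draw $X$ and $Y$ independently and uniformly in $Q$. Otherwise draw $X=Y$ uniformly in $Q$. This defines a prior on laws with $\Delta=0$.

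For the second prior, draw independent fair signs $\sigma_Q$. In each light cube, give the untied pairs the density $1+\sigma_Q\theta\{\psi_Q(x)-\psi_Q(y)\}$ with respect to the uniform law on $Q^2$, where

$$\theta=\frac{\lambda h^s}{qp},\qquad\theta^4=\frac{\lambda^4}{kq^3}\to0.$$

The margins are $1\pm\lambda h^s\sum_{\rm light}\sigma_Q\psi_Q$. They lie in $\mathcal F$ for small fixed $\lambda$. If at least half the cubes are light, then $\Delta\ge c\lambda h^s$.

**The mixtures are close.** The cube labels of the $n$ pairs have the same law under both mixtures. Given these labels, the data in different cubes are independent.

Consider a cube with $N_Q$ pairs. A given pattern of $j$ untied pairs has probability

$$H_j=p^j(1-p)^{N_Q-j}\ \text{ if the cube is heavy},\qquad L_j=(qp)^j(1-qp)^{N_Q-j}\ \text{ if it is light}.$$

In a light cube, the likelihood ratio of the untied positions is

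$$\Lambda_j=\tfrac12\sum_\pm\prod_{i\le j}\big(1\pm\theta\{\psi_Q(X_i)-\psi_Q(Y_i)\}\big).$$

We have $\Lambda_0=\Lambda_1=1$. Expanding the product gives $\mathbb E_0(\Lambda_j-1)^2\le2^j\theta^4$. The first mixture gives the pattern probability at least $qH_j$. So the conditional $\chi^2$ divergence in this cube is at most

$$\sum_{j\ge2}\binom{N_Q}j\frac{L_j^2}{qH_j}2^j\theta^4\le\frac{\theta^4}{q(1-p)^{N_Q}}\sum_{j\ge2}\binom{N_Q}j(2pq^2)^j\le\theta^4q^3\Big(\frac{1+2p}{1-p}\Big)^{N_Q}.$$

As $N_Q$ is binomial with parameters $n$ and $1/k$, the last factor has mean at most $\exp(3/(1-p))\le C$. Relative entropy is at most $\chi^2$ and adds over the cubes. Hence the relative entropy between the mixtures is at most $Ck\theta^4q^3=C\lambda^4$. By Pinsker's inequality, we may fix $\lambda$ so that their total variation distance is at most $1/4$.

**The oracle rate is smaller.** Choose powers of two $A=A_n\to\infty$ with $qA^{2s+d}\to0$. For each dyadic cube $S$ of side $Ah$, let $j_S$ be the number of heavy cubes in it. We have $qk\to\infty$ and $\mathbb E\sum j_S^2\le qk(1+qA^d)$. So, with prior probability tending to one,

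$$\sum_Sj_S\le2qk,\qquad\sum_Sj_S^2\le A^dqk. \tag{4.11}$$

Condition both priors on (4.11). This changes the total variation distance by $o(1)$. By the testing argument after (4.10), every estimator has risk at least $ch^s$ at some law in the supports of the conditioned priors.

For any such law, take the partition that keeps each $S$ with $j_S\ge1$ and divides the rest of $\Omega$ into cubes of side $h/A$. Then

$$B\le(2qA^{2s+d}+A^{-2s})h^{2s}=o(h^{2s}).$$

The measure $\mathbb P(X\in\cdot,X\ne Y)+\mathbb P(Y\in\cdot,X\ne Y)$ has density $2p$ on heavy cubes and $2qp$ on light cubes. So $\omega_S\le2qp+2pj_SA^{-d}$ on the large cubes, and $\omega_Q\le2qp$ on the small ones. The partition has at most $A^dk$ cubes, and $p^2qk/n^2=h^{4s}$. Hence

$$V^2\le Cn^{-2}p^2qk\,(qA^d+A^{-d})=o(h^{4s}).$$

Thus $\gamma_n(\pi)=o(h^s)$ uniformly on both supports, which proves the first assertion.

**The second assertion.** Both supports lie in $\mathcal P(\nu_n)$, where $\nu_n$ puts mass $3qp$ at $h$ and the rest at zero. So $\mathcal R_n(\nu_n)\ge ch^s$.

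Let $s\le2+d/2$, and fix $\iota>0$. The function $t\mapsto t^{s-d/2}\zeta_t(h)^2$ is nonincreasing for $t\ge h$. Therefore $\Psi_\varepsilon(h)\le C_\iota h^{s-d/2}$ for all $\varepsilon\ge\iota h^s$. For large $n$ and all such $\varepsilon$,

$$\int\Psi_\varepsilon\,d\nu_n\le3C_\iota\,qp\,h^{s-d/2}=3C_\iota\, q^{1/2}nh^{3s}<n\varepsilon^3.$$

Hence $\rho_n(\nu_n)=o(h^s)$. ∎

### 4.6. Proofs of the corollaries

*Proof of Corollary 1.* The class is the union of the $\mathcal P(\nu)$ with $\int r^pd\nu\le\eta$, where $0^0=0$. By Theorem 1, it suffices to show that the maximum of $\rho_n(\nu)$ over these laws is $\rho_{n,p}$.

For $\varepsilon\le r_n$, every admissible $h$ lies in the nonempty interval

$$\big[\varepsilon^{1/s},\ \min\{\varepsilon,(n\varepsilon)^{-1}\}^{2/(2s+d)}\big].$$

Let $h_\varepsilon$ be its left endpoint if $s\le p+d/2$, and its right endpoint otherwise. Since $\zeta_h(r)^2\le(r/h)^p$, the inequality in (2.3) implies

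$$\eta\,h_\varepsilon^{s-d/2-p}\ge n\varepsilon^3. \tag{4.12}$$

Conversely, suppose (4.12) holds. Let $\nu$ put mass $\min(1,\eta h_\varepsilon^{-p})$ at $h_\varepsilon$ and the rest at zero. If that mass is less than one, take $h=h_\varepsilon$ in (2.2). Otherwise take $h=\varepsilon^{1/s}$ and use $\varepsilon\le r_n$. In both cases $\int\Psi_\varepsilon d\nu\ge n\varepsilon^3$.

The largest $\varepsilon\le r_n$ satisfying (4.12) is $\rho_{n,p}$. ∎

*Proof of Corollary 2.* Let $\varepsilon_1$ be the minimum of the first two terms. It solves $n\varepsilon_1^{2+d/(2s)}=\zeta_{\varepsilon_1^{1/s}}(\delta)^2$.

On the uniform partition of side $h$, we have $\omega_Q\le C\zeta_h(\delta)^2$, so
$$\Gamma\le C\{h^{2s}+n^{-1}h^{-d/2}\zeta_h(\delta)^2\}.$$
With $h^s\asymp\varepsilon_1$, (4.4) gives risk at most $C\varepsilon_1$. Moreover, Lemma 1(i) and (4.1) give $\Delta\le C(h^s+\delta/h)$ for every dyadic $h$. So the zero estimator has risk at most $C\delta^{s/(s+1)}$.

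For the lower bound, let $\varepsilon$ be the minimum of all three terms, and let $h$ be the largest dyadic number with $h^s\le\varepsilon$. Apply Lemma 3 to all cubes of side $h$, with $\mu_Q=\nu$. Condition (4.7) holds because $h^s\le\zeta_h(\delta)$. Also $n^2\sum\beta_Q^4/w_Q^2=n^2h^{4s+d}\zeta_h(\delta)^{-4}\le1$. We conclude as in (4.10). ∎

*Proof of Corollaries 3 and 4.* Coverage and level follow from Theorem 2(b) and Markov's inequality. The bound on the expected length follows from Theorem 2(a) and Subsection 4.3.

If $0\in I_n$, then $\Delta\le|\widehat\Delta_n-\Delta|+(C_0/\alpha)^{1/2}\widehat\gamma$. By Markov's inequality, this has probability at most $C_\alpha\{\rho_n(\nu)+b_n\}/\Delta$, which proves the power bound.

For the lower bounds, use (4.10) with $\lambda^2<1-2\alpha$. The testing claim is then immediate. An interval with coverage $1-\alpha$ meets $[D,\infty)$ with $\overline P$-probability at least $1-\alpha$. Under $\pi_0$, it therefore both contains zero and meets $[D,\infty)$ with probability at least $1-2\alpha-\lambda^2$. Its expected length is at least $D(1-2\alpha-\lambda^2)$. ∎
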